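\documentclass[conference,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\rad}{\mathtt{RAD}}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}

\begin{document}

\title{A Short Proof of the Text-CRS Robustness Certificate against Synonym Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few changed words can overturn the prediction of a text classifier. The Text-CRS framework of Zhang et al.\ counters such attacks by randomized smoothing. Its principal theorem certifies an $\ell_1$ radius against synonym substitution under Staircase noise. We prove this theorem, with the same radius and for any number of classes, from the triangle inequality and a chain of three inequalities. The proof needs no Neyman--Pearson lemma, divergence, optimization or auxiliary lemma. It also removes the original proof's assumption that the noise lies on a lattice. Similar chains give the reordering and insertion certificates for the noise models in which they were derived. The deletion certificate is false as printed, and one half of our main argument gives its optimal replacement.
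\end{abstract}

\section{Introduction}

Text classifiers filter spam and moderate content, so their users often have reason to mislead them. Replacing a few words by synonyms can be enough. A certified defense responds with a proof that no attack below a given size changes the prediction. Randomized smoothing~\cite{lecuyer,cohen} provides such proofs for arbitrary models by predicting the label that is most likely under random noise.

Zhang et al.~\cite{textcrs} developed Text-CRS to apply this method to four word-level operations. Its central result, Theorem~1 of that paper, concerns synonym substitution. Suppose that under Staircase noise with parameter $\epsilon$, the top label has probability at least $\pA$ and every other label has probability at most $\pB$. Then the prediction survives all substitutions of $\ell_1$ size at most
\begin{equation}\label{eq:rad}
\rad_S=\max\Big\{\frac{1}{2\epsilon}\log\frac{\pA}{\pB},\ -\frac1\epsilon\log(1-\pA+\pB)\Big\}.
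\end{equation}
We call the two entries the \emph{ratio term} and the \emph{margin term}.

Earlier work offers three routes to a radius of this form (Table~\ref{tab:compare}). First, one can find the worst-case classifiers by the Neyman--Pearson lemma and then estimate their behavior under attack, as Teng et al.~\cite{teng} and Text-CRS do. Second, one can treat the terms separately. The ratio term has a short proof by differential privacy~\cite{lecuyer}, while the margin term comes from minimizing a R\'enyi divergence and letting its order tend to infinity~\cite{li}. Third, one can specialize a general certificate for hypothesis-testing trade-off functions~\cite{lyu,dong}.

We show that the density comparison behind the ratio term already proves the whole theorem. To obtain the margin term, it suffices to apply that comparison to one more event: the classifier \emph{fails} to return the top label. The comparison is standard in differential privacy, and the radius is not new. Our contributions are the following.

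\begin{itemize}
\item We give a self-contained proof of the substitution theorem that treats both terms in one chain of inequalities (Theorem~\ref{thm:s} and Appendix~\ref{app:s}). It covers continuous and lattice noise together.
\item We put the reordering and insertion certificates in the same form, using known estimates that we reprove. The reordering certificate holds for the additive noise analyzed in~\cite{textcrs}, but fails for the group shuffle also described there.
\item We give a four-word counterexample to the printed deletion certificate and prove the optimal radius for that noise.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Derivations of the two terms of the radius~\eqref{eq:rad}.}
\label{tab:compare}
\begin{tabular}{llccl}
\toprule
Method & Noise & Ratio term & Margin term & Tools\\
\midrule
Lecuyer et al.~\cite{lecuyer} & Laplace & yes & no & density comparison\\
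Li et al.~\cite{li} & Laplace & no & yes & R\'enyi divergence, constrained minimization, a limit\\
Teng et al.~\cite{teng} & Laplace & yes & yes & Neyman--Pearson lemma, threshold sets\\
Lyu et al.~\cite{lyu} with~\cite{dong} & differentially private & derivable & derivable & density comparison, trade-off functions\\
Text-CRS~\cite{textcrs} & Staircase (lattice) & yes & yes & Neyman--Pearson lemma, threshold sets, three claims\\
\midrule
This paper & Staircase (lattice or continuous) & yes & yes & density comparison\\
\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries}

\subsection{Text Classification}

We follow the notation of~\cite{textcrs}. A text of $n$ words is written $u\cdot w$, where the rows of $w\in\BR^{n\times d}$ are word embeddings and $u$ is a permutation matrix. A base classifier $h$ returns a label from a finite set $\CY$. It may be random, with internal randomness independent of the smoothing noise. All maps are assumed measurable.

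\subsection{Threat Model}\label{sec:threat}

\noindent\textbf{Synonym Substitution.}
The synonyms available at each position are laid out on the real line in steps of width $\Delta$. A vector $z\in\BR^n$ selects one synonym per position and gives an embedding matrix $\phi_S(w,z)$. The clean text is $z=0$. An attack is a vector $\delta_S\in\BZ^n$ of synonym indices, and it moves the text to $\Delta\delta_S$. As in the proof in~\cite{textcrs}, noise is added in this fixed index space, for clean and attacked texts alike. We use no other property of $\phi_S$.

\smallskip\noindent\textbf{Word Reordering.}
The attack adds $\delta_R\in\BZ^n$ to the vector of word positions.

\smallskip\noindent\textbf{Word Insertion.}
The attack changes $u$ and replaces $w$ by $w+\delta_I$. The norm $\|\delta_I\|_2$ is taken over all $nd$ entries.

\smallskip\noindent\textbf{Word Deletion.}
The attack changes $u$ and replaces $k$ rows of $w$ by the padding vector.

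\subsection{Randomized Smoothing for Certified Defense}

Let $P$ be the distribution of the label that $h$ returns on the clean text with noise. Let $Q$ be the corresponding distribution for the attacked text. The smoothed classifier predicts a most likely label. All our theorems assume
\begin{equation}\label{eq:hyp}
P(y_A)\ge\pA\ge\pB\ge\max_{y\ne y_A}P(y).
\end{equation}
Radii may equal $+\infty$. We exclude only the cases where a formula reads $0/0$ or $\infty-\infty$.

We say that $y_A$ is \emph{retained} if $Q(y_A)\ge Q(y)$ for every $y\ne y_A$, and \emph{strictly retained} if all these inequalities are strict. Retention is also the criterion used in the proof of Theorem~1 of~\cite{textcrs}. Ties can occur exactly at the radius (Appendix~\ref{app:ex}).

\section{The Proof Framework}

\subsection{Challenges in the Original Proof}

Two difficulties arise when the Neyman--Pearson lemma is applied to Staircase noise.

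\begin{itemize}
\item \textbf{Computing the likelihood ratio.} The density contains a floor function. To describe the level sets of the ratio, the original proof removes the floor by assuming that the noise lies on a lattice.
\item \textbf{Choosing the threshold sets.} The proof then chooses threshold sets of probability exactly $\pA$ and $\pB$. The ratio takes finitely many values, so such sets need not exist without further randomization.
\end{itemize}

\subsection{Framework Overview}

Both difficulties disappear if we work directly with sets of labels. We need only a bound on the likelihood ratio. It gives a number $\alpha>0$ such that, for all $E\subseteq\CY$,
\begin{equation}\label{eq:cmp}
\alpha P(E)\le Q(E)\quad\text{and}\quad\alpha Q(E)\le P(E).
\end{equation}
Thus the attack cannot make a rival label much more likely. It cannot make $y_A$ much less likely, which leads to the ratio term. Nor can it make the complement of $y_A$ much more likely, which leads to the margin term.

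\section{Certificates for Word-level Operations}

\subsection{Certified Robustness to Synonym Substitution}

\begin{definition}[Staircase noise~\cite{geng,textcrs}]
Let $\epsilon,\Delta>0$ and $\gamma\in[0,1]$. Staircase noise $Z$ has density
\begin{equation}\label{eq:f}
f(z)=a\exp\big(-\epsilon\lfloor\|z\|_1/\Delta+1-\gamma\rfloor\big),
\end{equation}
where $a$ is a normalizing constant. The reference measure may be Lebesgue measure on $\BR^n$ or counting measure on $\Delta\BZ^n$.
\end{definition}

Write $H(z)=h(u\cdot\phi_S(w,z))$.

\begin{theorem}[Theorem~1 of~\cite{textcrs}]\label{thm:s}
Let $Z$ be Staircase noise and $\delta_S\in\BZ^n$. Let $P$ and $Q$ be the distributions of $H(Z)$ and $H(\Delta\delta_S+Z)$, and assume~\eqref{eq:hyp}. Then $y_A$ is retained if $\|\delta_S\|_1\le\rad_S$, and strictly retained if $\|\delta_S\|_1<\rad_S$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:s}.
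\end{proof}

Theorem~\ref{thm:s} holds for every deterministic or random base classifier. The noise enters the proof only through~\eqref{eq:cmp}. Omitting the floor therefore gives the Laplace certificate of Teng et al.~\cite{teng}, for all real perturbations, by the same argument. The proof uses nothing from the remaining subsections.

\subsection{Certified Robustness to Word Reordering}

The proof of Theorem~2 of~\cite{textcrs} models reordering noise as additive, with independent uniform coordinates. We use that model.

\begin{theorem}\label{thm:r}
Let the noise added to the position vector be uniform on $[-\lambda,\lambda]^n$, and assume~\eqref{eq:hyp}. Then $y_A$ is retained if $\|\delta_R\|_1\le\lambda(\pA-\pB)$, and strictly retained if this inequality is strict.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:r}.
\end{proof}

The choice of model matters. Section~4.2.1 of~\cite{textcrs} proposes to simulate this noise by shuffling within random groups of $\lambda$ words. The certificate is false for that distribution (Appendix~\ref{app:ex}).

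\subsection{Certified Robustness to Word Insertion}

For insertion and deletion, Text-CRS shuffles the whole text, and its Theorem~4 assumes that this shuffle is uniform. Let $\Pi$ be a uniformly random permutation matrix, independent of all other randomness.

\begin{theorem}\label{thm:i}
Let the noise send $u\cdot w$ to $\Pi u\cdot(w+Z)$ with $Z\sim\mathcal N(0,\sigma^2I)$, and assume~\eqref{eq:hyp}. Then $y_A$ is strictly retained under any change of $u$ together with any $\delta_I$ such that
\[
\|\delta_I\|_2<\frac\sigma2\big(\Phi^{-1}(\pA)-\Phi^{-1}(\pB)\big),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:i}.
\end{proof}

This is the certificate that Theorems~3 and~4 of~\cite{textcrs} deduce from Cohen et al.~\cite{cohen}. No bound on the change of $u$ is needed, because the shuffle erases it. We include the usual Gaussian estimate for completeness and claim no simplification of it.

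\subsection{Certified Robustness to Word Deletion}

Theorem~5 of~\cite{textcrs} is false as printed (Appendix~\ref{app:ex}). Deletion noise does satisfy the second inequality in~\eqref{eq:cmp}, and this yields a margin term.

\begin{theorem}\label{thm:d}
Let the noise replace each word by padding independently with probability $p\in(0,1)$ and then apply $\Pi$. Assume~\eqref{eq:hyp}. Then $y_A$ is retained under any change of $u$ together with the deletion of
\[
k\le\rad_D:=\frac{\log(1-\pA+\pB)}{\log p}
\]
words, and strictly retained if $k<\rad_D$.

Conversely, fix a text of $n$ distinct non-padding words, a distribution $P$ with $P(y_A)=\pA$ and $P(y_B)=\pB>0$ for some $y_B\ne y_A$, and an integer $k$ with $\rad_D<k\le n$. Some random classifier has clean label distribution $P$ and satisfies $Q(y_B)>Q(y_A)$ after a deletion of $k$ words.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:d}.
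\end{proof}

Thus no certificate based on the clean label probabilities can improve on $\rad_D$. Huang et al.~\cite{certed} obtained the same formula for noise that removes words without padding or shuffling.

\section{Related Work}

\noindent\textbf{Certificates for $\ell_1$ Perturbations.}
For Laplace noise, the ratio term is due to Lecuyer et al.~\cite{lecuyer} and the margin term to Li et al.~\cite{li}. Teng et al.~\cite{teng} derived their maximum by the Neyman--Pearson method of Cohen et al.~\cite{cohen} and proved tightness for two classes. Dvijotham et al.~\cite{dvijotham} and D.~Zhang et al.~\cite{dzhang} derive smoothing certificates by duality. Our argument is modeled on Proposition~1 of~\cite{lecuyer}. Its three estimates correspond to the three claims in the proof in~\cite{textcrs}, with sets of labels in place of threshold sets.

\smallskip\noindent\textbf{Differential Privacy.}
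The Staircase mechanism and its privacy guarantee are due to Geng et al.~\cite{geng}, and~\eqref{eq:cmp} is group privacy for that mechanism. Applying a privacy inequality to both an event and its complement is familiar from the testing interpretation of privacy~\cite{wasserman,kairouz,dong}. The closest general result is Proposition~2.1 of Lyu et al.~\cite{lyu}. It implies Theorem~\ref{thm:s}, apart from the treatment of ties, once one proves~\eqref{eq:cmp}, converts it into a trade-off function and solves the resulting condition. Our proof rests on the same inequalities and dispenses with the conversion and the general proposition.

\smallskip\noindent\textbf{Uniform and Deletion Smoothing.}
The overlap argument for uniform noise is standard~\cite{lee,yang}. RS-Del~\cite{rsdel} and CERT-ED~\cite{certed} certify edit distance by matching the noise outcomes in which all edited words are deleted. Our proof of Theorem~\ref{thm:d} uses their idea. CERT-ED also shows that the Text-CRS regions give vacuous edit distance certificates. That observation concerns the size of the regions, whereas Appendix~\ref{app:ex} concerns their validity.

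\section{Conclusion}

The substitution certificate of Text-CRS follows from one density comparison, applied to a rival label, the top label and the complement of the top label. There is no need to identify a worst-case classifier. The one-sided form of the comparison gives the optimal certificate for word deletion.

\appendices

\section{Proofs}

Throughout, $y$ denotes any label other than $y_A$.

\subsection{Proof for Theorem~\ref{thm:s}}\label{app:s}

\begin{proof}
Put $k=\|\delta_S\|_1$ and $\alpha=e^{-\epsilon k}$. By the triangle inequality, $\|z\|_1/\Delta$ and $\|z-\Delta\delta_S\|_1/\Delta$ differ by at most $k$. Since $k$ is an integer, so do the corresponding floors in~\eqref{eq:f}. Hence each of the densities $f(z)$ and $f(z-\Delta\delta_S)$ is at least $\alpha$ times the other. Multiplying by $\BP(H(z)\in E)$ and integrating gives $\alpha P(E)\le Q(E)$ and $\alpha Q(E)\le P(E)$ for every $E\subseteq\CY$. In particular, by~\eqref{eq:hyp},
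\begin{gather*}
\alpha Q(y)\le\pB,\qquad \alpha\pA\le Q(y_A),\\
\alpha\big(1-Q(y_A)\big)\le1-\pA.
\end{gather*}
These give the outer inequalities in
\[
\alpha Q(y)\le\pB\le\max\{\alpha^2\pA,\ \pA-1+\alpha\}\le\alpha Q(y_A).
\]
The middle inequality is the hypothesis $k\le\rad_S$ after exponentiation, and it is strict when $k<\rad_S$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:r}}\label{app:r}

\begin{proof}
The two noisy position vectors are uniform on translates of one cube, so their densities agree on the intersection. By a union bound over the coordinates, each vector falls outside the intersection with probability at most $\eta=\|\delta_R\|_1/(2\lambda)$. Hence $|P(E)-Q(E)|\le\eta$ for all $E$, and
\[
Q(y)\le\pB+\eta\le\pA-\eta\le Q(y_A).
\]
The middle inequality is the hypothesis, and is strict when the hypothesis is.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:i}}\label{app:i}

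\begin{proof}
The matrix $\Pi u$ is uniform for every $u$, so we may take $u=I$ for both texts. Put $s=\|\delta_I\|_2/\sigma$. If $s=0$, then $Q=P$ and $\pA>\pB$, and we are done. Otherwise $T=\langle Z,\delta_I\rangle/(\sigma\|\delta_I\|_2)$ is standard normal. The density ratio of the shifted noise to the original noise, evaluated at $Z$, is $L(T)=e^{sT-s^2/2}$.

Let $F=\BP(h(\Pi\cdot(w+Z))\in E\mid Z)$, and suppose $P(E)\le\Phi(-c)$ with $c\in\BR$. Since $0\le F\le1$ and $L$ is increasing,
\[
(F-\mathbf 1_{T>c})\,(L(T)-L(c))\le0.
\]
Taking expectations gives
\[
Q(E)-\Phi(s-c)\le L(c)\big(P(E)-\Phi(-c)\big)\le0.
\]
Apply this to $E=\{y\}$ with $c=-\Phi^{-1}(\pB)$, and to $E=\CY\setminus\{y_A\}$ with $c=\Phi^{-1}(\pA)$, taking limits if $c$ is infinite. With the hypothesis on $s$, we obtain
\begin{align*}
Q(y)&\le\Phi(\Phi^{-1}(\pB)+s)\\
&<\Phi(\Phi^{-1}(\pA)-s)\le Q(y_A).\qedhere
\end{align*}
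\end{proof}

\subsection{Proof for Theorem~\ref{thm:d}}\label{app:d}

\begin{proof}
The shuffle again erases the change of $u$. On the clean text, the noise pads all $k$ attacked words with probability $\alpha=p^k$. Conditional on this event, the label has distribution $Q$. Hence $\alpha Q(E)\le P(E)$ for all $E$. Taking $E=\{y\}$ and $E=\CY\setminus\{y_A\}$ gives the outer inequalities in
\[
\alpha Q(y)\le\pB\le\pA-1+\alpha\le\alpha Q(y_A).
\]
The middle inequality is $k\le\rad_D$, and it is strict when $k<\rad_D$.

For the converse, $k>\rad_D$ means $\alpha<1-\pA+\pB\le1$. Lower the mass of $y_A$ in $P$ to a value just below $\pB$, so that the total mass still exceeds $\alpha$. Normalize the result to a distribution $R$. Then $\alpha R\le P$ and $R(y_B)>R(y_A)$. Choose $k$ words of the text. Let $h$ draw its label from $R$ when all of them are absent, and from $(P-\alpha R)/(1-\alpha)$ otherwise. The clean label distribution is $P$, and deleting the chosen words gives $Q=R$.
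\end{proof}

\section{Additional Examples}\label{app:ex}

\noindent\textbf{A Tie at the Substitution Radius.}
Take continuous Staircase noise with $n=\Delta=\gamma=1$, and an integer $k\ge1$. Let $H(z)=y_B$ for $z>k$ and $H(z)=y_A$ otherwise. We may take $\pB=e^{-\epsilon k}/2$ and $\pA=1-\pB$. The margin term equals $k$, and the ratio term is no larger because $4\pA\pB\le1$. At $\delta_S=k=\rad_S$, symmetry gives $Q(y_A)=Q(y_B)=1/2$.

\smallskip\noindent\textbf{Shuffling within Random Groups.}
Take $12$ distinct words and $\lambda=3$. The noise splits the positions uniformly at random into four groups of three and shuffles each group uniformly. Let $h$ return $y_B$ if its input, as a permutation of the clean text, has a cycle longer than $3$, and $y_A$ otherwise. Then $P(y_A)=1$. The bounds $\pA=0.99$ and $\pB=0.01$ give $\lambda(\pA-\pB)=2.94$.

Swap two adjacent words, so that $\|\delta_R\|_1=2$. With probability $9/11$ they lie in different groups. In that case their cycle lengths under the shuffle are independent and uniform on $\{1,2,3\}$, and the swap merges the two cycles. The merged cycle is longer than $3$ with probability $2/3$. Thus $Q(y_B)\ge6/11$, and the prediction changes.

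\smallskip\noindent\textbf{The Printed Deletion Radius.}
Theorem~5 of~\cite{textcrs} takes as its radius the largest $\delta$ with $\binom{z_{\max}}{\delta}\le\pA/\pB$. Here $z_{\max}$ is the largest $z\le n$ with $\binom nz p^z(1-p)^{n-z}\le\pB$.

Take four distinct words and $p=0.3$. Let $h$ return $y_B$ if the last two words of the clean text are both absent, and $y_A$ otherwise. Then $\pB=0.09$ and $\pA=0.91$ are exact, and $z_{\max}=4$. Since $\binom4\delta\le6<91/9$ for every $\delta$, the printed radius is at least $4$. Yet deleting the last two words, which moves no other word, gives $Q(y_B)=1$.

\end{document}
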